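# THE BEST CONSTANT IN THE STRONG APPROXIMATION OF THE SHORTT PROCESS

Claude

*Autonomous unpublished manuscript*

The shortt process is the standardized length of a shortest interval containing a fraction $t$ of a random sample. Let $t$ range over $[\eta,1-\eta]$, and let the density be unimodal and continuously differentiable, with nonzero slope at the endpoints of the corresponding population intervals. Einmahl and Geilen approximated the process by a Kiefer process with almost sure uniform error $O(n^{-1/6}(\log n)^{2/3})$, and left open whether one can do better. Under the same conditions we determine the infimum, over all Kiefer processes, of the upper limit of the error divided by this rate. It is given by a variational formula involving a Hausdorff distance. The infimum is positive, so the rate is optimal, logarithm included. It is also less than half the constant of the Einmahl–Geilen coupling. Applications concern approximation by Brownian bridges and the oscillation modulus.

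*Key words:* Kiefer process, length of shortt, optimal coupling, oscillation modulus, Strassen ball, strong approximation.

*AMS 2020 Subject Classification:* Primary 60F15, 60F17; secondary 60F10, 62G20, 62G30.

## 1. Introduction and the Main Result

Consider independent observations $X_1,X_2,\dots$ with distribution function $F$ and density $f$. For $0<t<1$, let $U_n(t)$ be the least length of a closed interval containing at least $nt$ of the first $n$ observations. Let $U(t)$ be the least length of an interval of probability $t$. The shortt process is
$$\delta_n(t)=\sqrt n\,\frac{U_n(t)-U(t)}{U'(t)}.$$

We work throughout under the conditions of Einmahl and Geilen [4]. The density is continuously differentiable on $\mathbb R$, strictly increasing on $(\alpha,x_0]$, strictly decreasing on $[x_0,\beta)$ and zero elsewhere, where $-\infty\le\alpha<x_0<\beta\le\infty$. The shortest interval $[u_-(t),u_+(t)]$ of probability $t$ is then unique. We fix $T=[\eta,1-\eta]$, $0<\eta<1/2$, and assume that $f'(u_-)>0>f'(u_+)$ on $T$.

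Grübel [6] proved weak convergence of $\delta_n$ to a Brownian bridge, and Einmahl and Mason [5] extended this to generalized quantile processes. The position of the shortest interval converges only at a cube root rate; see Kim and Pollard [7] and, for sets, Berthet and Einmahl [2].

The closest earlier result is the main theorem of [4]. A Kiefer process has the form $K(n,t)=W(n,t)-tW(n,1)$, with $W$ a Wiener sheet. In [4] one is constructed for which
$$\sup_{t\in T}|\delta_n(t)-n^{-1/2}K(n,t)|=O(b_n)\quad\text{a.s.},\qquad b_n=\frac{(\log n)^{2/3}}{n^{1/6}}.\tag{1}$$
Remark 2 of [4] leaves the optimality of (1) open. By analogy with a theorem of Deheuvels [3] on the quantile process, it suggests that the exponent $1/6$ cannot be raised above $1/4$. We find both the best rate and the best constant.

The constant depends on $F$ through
$$p(t)=\frac{-f'(u_+(t))}{f'(u_-(t))-f'(u_+(t))},\qquad \kappa(t)=\frac{f'(u_-(t))-f'(u_+(t))}{f(u_+(t))^2}.$$
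We always write $q=1-p$. Let $\mathbb H=(0,\infty)\times\mathbb R$, and let $\mathcal H_m$ consist of the functions $g(s,y)=\int_0^s\int_0^y\dot g$ with $\dot g\in L^2(\mathbb H;\mathbb R^m)$. Put $\|g\|=\|\dot g\|_{L^2}$ and $E(g)=\|g\|^2/2$, and let $\mathcal S_m=\{g\in\mathcal H_m:E(g)\le1\}$ be the Strassen ball. For $\varphi\in\mathcal H_2$ and $0<p<1$ define
$$M_p\varphi(s,y)=\sup_{w\in\mathbb R}\{\varphi_1(s,py+w)+\varphi_2(s,qy-w)-sw^2/2\}.\tag{2}$$
For real functions on $\mathbb H$ put
$$d(\phi,\psi)=\tfrac12\sup_{s,y,y'}s^{-1/3}\,|(\phi-\psi)(s,y)-(\phi-\psi)(s,y')|.$$
Let $\lambda(p)$ be the Hausdorff distance, with respect to $d$, between $\mathcal S_1$ and $M_p(\mathcal S_2)$, and set
$$c_F=\sup_{t\in T}\frac{\lambda(p(t))}{(9\kappa(t))^{1/3}}.$$

**Theorem 1.1.** *Let $F$ and $T$ satisfy the conditions above.*

(i) *For every $\varepsilon>0$ there is, on a suitable probability space, a Kiefer process $K$ with*
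$$\limsup_{n\to\infty}b_n^{-1}\sup_{t\in T}|\delta_n(t)-n^{-1/2}K(n,t)|\le c_F+\varepsilon\quad a.s.$$

(ii) *For every Kiefer process defined on the same space as the observations, this upper limit is at least $c_F$ almost surely.*

(iii) *The function $\lambda$ is continuous on $(0,1)$, and $0.45\,pq\le\lambda(p)<3/4$. In particular, $0<c_F<\infty$.*

**Remark 1.** For the Kiefer process of [4] the upper limit is $\frac32\max_T(9\kappa)^{-1/3}$, as noted after Proposition 3.1. So (i) reduces the error by a factor greater than two, and (ii) shows that no further reduction is possible. We do not evaluate $\lambda$ in closed form, and we do not claim (i) for $\varepsilon=0$. For symmetric densities only the number $\lambda(1/2)$ is involved.

**Remark 2.** Bounding all couplings from below by comparing extreme increments goes back to Bártfai [1]; see also [3]. We use a functional law of the type of Révész [11] for this purpose. For the upper bound we combine Strassen's theorem on marginals [12] with large deviations, as Yu [13] did for product measures and additive costs. We also use the concentration-compactness idea of Lions [10]. The main task is to match rare increments at all positions and sample sizes at once, while keeping the exact law of a Kiefer process.

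Two applications are given in Section 2, and Theorem 1.1 is proved in Section 3.

## 2. Applications

Both results assume the conditions of Section 1. They rest on Proposition 3.2, which shows that the largest short increments of $\delta_n$ are smaller than those of a Brownian bridge. From now on we write
$$\Lambda(s)=\tfrac13\log s,\qquad \ell(s)=(\Lambda(s)/s)^{1/3},\qquad r(s)=s\ell(s)^2 .$$
Thus $r(s)^2=s\ell(s)\Lambda(s)$ and $r(n)/\sqrt n=9^{-1/3}b_n$.

The rate $b_n$ cannot be improved even if the Kiefer structure is dropped and a bias correction is allowed.

**Theorem 2.1.** *Let $B_n$ be Brownian bridges having any joint distribution with the observations, and let $m_n$ be nonrandom functions. Then*
$$\liminf_{n\to\infty}b_n^{-1}\sup_T|\delta_n-B_n-m_n|\ge0.45\max_T\frac{pq}{(9\kappa)^{1/3}}\quad a.s.$$

*Proof.* Fix $t\in T$, a nondegenerate closed interval $T'\subset T$ containing $t$, and $0<\varepsilon<1$. Put $h=\kappa(t)^{-2/3}$. Write $B_n(u)=W_n(u)-uW_n(1)$ with Wiener processes $W_n$. Then $W_n(1)=O(\log n)$ a.s.

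The interval $T'$ contains $n^{1/3+o(1)}$ disjoint cells of length $h\ell(n)$. The increments of $\sqrt nW_n$ over them are independent, with variance $hr(n)^2/\Lambda(n)$. For large $n$, each has probability at least $n^{-(1-\varepsilon)/3}$ of exceeding $(1-\varepsilon)\sqrt{2h}\,r(n)$ in the direction of the increment of $m_n$. By the Borel–Cantelli lemma, almost surely this happens in some cell for every large $n$.

Proposition 3.2, applied to that cell, gives
$$\liminf_{n\to\infty}\frac{\sqrt n}{r(n)}\sup_T|\delta_n-B_n-m_n|\ge\tfrac12\Big[(1-\varepsilon)\sqrt{2h}-\max_{T'}\Big\{\sqrt{2h(p^2+q^2)}+\tfrac12\kappa pqh^2\Big\}\Big].$$
Let $\varepsilon\downarrow0$, shrink $T'$ to $t$, and use (9) below. □

Next, let $\omega_n(a)=\sup\{|\delta_n(t')-\delta_n(t)|:t,t'\in T,\ |t'-t|\le a\}$. Theorem 2.2 of [4] shows that $\omega_n(a_n)\sim(2a_n\log(1/a_n))^{1/2}$ a.s. if $a_n\downarrow0$, $na_n\uparrow$, $\log(1/a_n)/\log\log n\to\infty$ and $a_n(n/\log n)^{1/3}\to\infty$. The last condition cannot be weakened to a positive limit.

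**Theorem 2.2.** *If $a_n=a(\log n/n)^{1/3}$ with $a>0$, then*
$$\limsup_{n\to\infty}\frac{\omega_n(a_n)}{(2a_n\log(1/a_n))^{1/2}}\le\max_T\Big\{\sqrt{p^2+q^2}+\sqrt{3/8}\,\kappa pq\,a^{3/2}\Big\}\quad a.s.$$
*The right-hand side is less than 1 for small $a$.*

*Proof.* Apply Proposition 3.2 with $T'=T$ and $h=3^{1/3}a$, and note that $(2na_n\log(1/a_n))^{1/2}\sim\sqrt{2h}\,r(n)$. □

## 3. Proof of Theorem 1.1

We first express $\delta_n$ through a local functional of two Wiener sheets. We then solve a deterministic matching problem for this functional and turn the solution into a coupling. Probability spaces are enlarged whenever necessary. Let $T_0\subset(0,1)$ be a closed interval, containing $T$ in its interior, on which $f'(u_-)>0>f'(u_+)$ still holds.

Three results from the literature are needed.

(A) Komlós, Major and Tusnády [8] provide a Wiener sheet $W$ with
$$\sup_x|n(F_n(x)-F(x))-W(n,F(x))+F(x)W(n,1)|=O(\log^2n)\quad\text{a.s.},\tag{3}$$
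where $F_n$ is the empirical distribution function.

(B) By [4, Theorem 3.1], with a slightly smaller $\eta$, there is a constant $C$ with the following property. Almost surely, for all large $n$ and all $t\in T_0$, an interval of length $U(t)$ containing the most observations has its left endpoint within $C\ell(n)$ of $u_-(t)$.

(C) Let $\mu$ be a probability measure on a Euclidean space $\mathcal E$, and let $\Gamma\subset\mathcal E^2$ be closed. Suppose that $\mu(A)+\mu(B)\le1+\pi$ whenever $A,B$ are closed and $A\times B$ misses $\Gamma$. Then some probability measure with both marginals $\mu$ gives $\Gamma$ mass at least $1-\pi$ (Strassen [12, Theorem 11]).

We also use Borell's inequality, Dudley's entropy bound and Schilder's theorem for Gaussian measures; see [9].

For an $\mathbb R^2$-valued function $g$, put
$$L_{p,w}g(s,y)=\big[(pg_1+\sqrt{pq}\,g_2)(s,\cdot)\big]_y^{y+w/p}+\big[(qg_1-\sqrt{pq}\,g_2)(s,\cdot)\big]_y^{y-w/q},$$
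$$Rg(s,y)=R_{p,\kappa}g(s,y)=\sup_w\{L_{p,w}g(s,y)-\kappa sw^2/2\},$$
where $[\phi]_y^{y'}=\phi(y')-\phi(y)$. Write $|\phi|_*=\sup_{\mathbb H}s^{-1/3}|\phi|$. Adding a function of $s$ alone does not affect $\|\cdot\|$, $R$ or $d$. With this understood, $C_c^\infty(\mathbb H;\mathbb R^m)$ is a dense subspace of $\mathcal H_m$.

As a linear functional of $\dot g$, $L_{p,w}g(s,y)$ has a kernel whose two coordinates each have squared norm $s|w|$. Hence $|L_{p,w}g|\le(2s|w|)^{1/2}\|g\|$, and
$$0\le Rg(s,y)\le\tfrac32\kappa^{-1/3}E(g)^{2/3}s^{1/3},\tag{4}$$
with a sharp constant. If $E(g)\le2$, the supremum defining $Rg$ is attained in $|w|\le4(\kappa^2s)^{-1/3}$. A similar restriction holds on any bounded set, so $R$ is Lipschitz from $\|\cdot\|$ to $|\cdot|_*$ on bounded sets. Approximation by $C_c^\infty$ functions now shows that $s^{-1/3}Rg$ is continuous and tends to zero outside compact subsets of $\mathbb H$.

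The maps $g\mapsto a^{-1/3}g(as,y_0+a^{-1/3}y)$, $a>0$, preserve $\|\cdot\|$, $|\cdot|_*$ and $d$, and commute with $R$. We call them *recentrings*.

The relations
$$\varphi_1(s,py)=(pg_1+\sqrt{pq}\,g_2)(s,y),\qquad \varphi_2(s,qy)=(qg_1-\sqrt{pq}\,g_2)(s,y)$$
define an isometry of $\mathcal H_2$ onto itself, under which (2) becomes $M_p\varphi=g_1+R_{p,1}g$. Replacing $g$ by $(v^2/\kappa)^{1/3}g(s,(\kappa^2/v)^{1/3}y)$, we obtain for $v>0$ the Hausdorff distance
$$d_H\big(\{\psi\in\mathcal H_1:E(\psi)\le v\},\ \{g_1+R_{p,\kappa}g:E(g)\le v\}\big)=\lambda(p)\kappa^{-1/3}v^{2/3}.\tag{5}$$

Now let $g$ be defined on $[0,\infty)\times[0,1]$. For a large constant $\rho$ and $t\in T_0$ put
$$\mathcal Rg(s,t)=\sup_{|w|\le\rho\ell(s)}\{L_{p(t),w}g(s,t)-\kappa(t)sw^2/2\}.$$
For $z=(S,t)$ define the magnification
$$g^z(s,y)=\{g(Ss,t+\ell(S)y)-g(Ss,t)\}/r(S).$$
It divides $E$ by $\Lambda(S)$. Suppose that $z_\nu=(S_\nu,t_\nu)$ with $S_\nu\to\infty$ and $t_\nu\to t\in T$, and that $g_\nu^{z_\nu}\to g$ locally uniformly, with $E(g)\le2$. If $\rho>4\max_T\kappa^{-2/3}$, the definitions give
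$$\mathcal Rg_\nu(S_\nu s,t_\nu+\ell(S_\nu)y)/r(S_\nu)\to R_{p(t),\kappa(t)}g(s,y)\quad\text{locally uniformly}.\tag{6}$$

**Lemma 3.1.** (a) *Let $Y$ be a continuous centred Gaussian field on $[0,\infty)\times[0,1]$ with $Y(0,\cdot)=0$. Suppose its increment over any rectangle has variance at most a constant times the area. Suppose also that $\operatorname{Var}(Y(s,t')-Y(s,t))\le\sigma^2s\ell(s)$ for large $s$, for $t$ in an interval and for $|t'-t|\le A\ell(s)$. Then, with the supremum over these $t,t'$,*
$$\limsup_{s\to\infty}\ \sup|Y(s,t')-Y(s,t)|/r(s)\le3\sigma\quad a.s.$$

(b) *An $\mathbb R^m$-valued Wiener sheet $Y$ almost surely has the following two properties. Every sequence $z_\nu=(S_\nu,t_\nu)$ with $S_\nu\to\infty$ and $t_\nu\in T$ has a subsequence along which $Y^{z_\nu}$ converges locally uniformly to an element of $\mathcal S_m$. For each $t\in T$, every element of $\mathcal S_m$ is such a limit, with $t_\nu\to t$.*

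*Proof.* (a) Let $S=2^j$. Restrict $s$ to $[S,2S]$ and $t$ to an interval of length $\ell(S)$. By Dudley's bound, the expected supremum is $O((S\ell(S))^{1/2})=o(r(S))$. The variances are at most $2\sigma^2S\ell(S)$. So by Borell's inequality the supremum exceeds $3\sigma r(S)$ with probability at most $e^{-2\Lambda(S)}$ for large $S$. Only $O(e^{\Lambda(S)})$ intervals are needed, and the Borel–Cantelli lemma applies.

(b) The field $Y^z$ is a Wiener sheet divided by $\Lambda(S)^{1/2}$. Fix a compact rectangle, $\varepsilon>0$ and $g\in\mathcal S_m$. By Schilder's theorem there is $\varepsilon'>0$ such that, for the uniform distance on the rectangle and large $S$,
$$P(\operatorname{dist}(Y^z,\mathcal S_m)\ge\varepsilon)\le e^{-(1+\varepsilon')\Lambda(S)},\qquad P(\operatorname{dist}(Y^z,g)<\varepsilon)\ge e^{-(1-\varepsilon')\Lambda(S)}.$$
Take $S=2^j$ and $t\in\ell(S)\mathbb Z$. Each nondegenerate subinterval of $T$ contains $e^{(1+o(1))\Lambda(S)}$ such points, and a fixed proportion of them give independent fields on the rectangle. Apply the Borel–Cantelli lemma for countably many rectangles, subintervals, $\varepsilon$ and $g$. Since $\mathcal S_m$ is compact for locally uniform convergence, this proves both assertions for grid points. A general $Y^z$ is, up to scale factors tending to 1, a bounded recentring of one at a grid point, and $\mathcal S_m$ is invariant under recentrings. □

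In particular, the increments of a Wiener sheet at time $s$ are a.s. uniformly $O(r(s))$ over distances $O(\ell(s))$, and $o(r(s))$ over distances $o(\ell(s))$.

**Proposition 3.1.** *There is an $\mathbb R^2$-valued Wiener sheet $G$ such that, for $\rho$ large enough and $K_0(n,t)=G_1(n,t)-tG_1(n,1)$,*
$$\sup_{t\in T}|\sqrt n\,\delta_n(t)+K_0(n,t)+\mathcal RG(n,t)|=o(r(n))\quad a.s.$$

*Proof.* Put $F_\pm(t)=F(u_\pm(t))$. Differentiating $f(u_-)=f(u_+)$ and $F_+-F_-=t$ gives $F_-'=-p$, $F_+'=q$ and $U'=1/f(u_+)$ near $T_0$. Hence $U$ is twice continuously differentiable there. With $W$ from (3), let
$$V_1(s,t)=W(s,F(x_0))-W(s,F_-(t)),\qquad V_2(s,t)=W(s,F_+(t))-W(s,F(x_0)).$$
Set $G_1=V_1+V_2$. Define $dG_2=\sqrt{q/p}\,dV_1-\sqrt{p/q}\,dV_2$ for $t$ near $T_0$, and use independent white noise for the other $t$. A covariance computation shows that $G_1,G_2$ are independent Wiener sheets. Near $T_0$ we have $dV_1=p\,dG_1+\sqrt{pq}\,dG_2$ and $dV_2=q\,dG_1-\sqrt{pq}\,dG_2$.

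The following estimates hold a.s., uniformly in $t\in T_0$ and $|w|\le\rho\ell(n)$. Shift $[u_-(t),u_+(t)]$ to the left by $w/f(u_+(t))$. By Taylor's formula, the new interval has probability $t-\kappa w^2/2+o(\ell(n)^2)$. The values of $F$ at its endpoints are $F_-(t+w/p)+o(\ell(n))$ and $F_+(t-w/q)+o(\ell(n))$. By (3) and Lemma 3.1(a), the number of observations in it is
$$nt+K_0(n,t)+[V_1(n,\cdot)]_t^{t+w/p}+[V_2(n,\cdot)]_t^{t-w/q}-\kappa nw^2/2+o(r(n)).$$

The two brackets sum to $L_{p(t),w}G(n,t)+o(r(n))$. To see this, divide $T_0$ into finitely many intervals on each of which $p$ is close to a constant $p_0$. Apply Lemma 3.1(a), with small $\sigma$, to $V_1-p_0G_1-\sqrt{p_0q_0}\,G_2$ and to its analogue for $V_2$.

Let $N_n(t)$ be the largest number of observations in a closed interval of length $U(t)$. For large $\rho$, (B) now gives
$$N_n(t)-nt=K_0(n,t)+\mathcal RG(n,t)+o(r(n)).\tag{7}$$
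The right-hand side changes by $o(r(n))$ when $t$ changes by $o(\ell(n))$.

For $t\in T$ put $\tau=U^{-1}(U_n(t))$, so that $N_n(\tau-1/n)<nt\le N_n(\tau)$. We have $|N_n(u)-nu|\le2n\sup|F_n-F|$ for all $u$. The law of the iterated logarithm therefore gives $\tau-t=O((\log\log n/n)^{1/2})=o(\ell(n))$. Using (7) at $\tau$ and at $\tau-1/n$, we get
$$n(\tau-t)=-K_0(n,t)-\mathcal RG(n,t)+o(r(n)).$$
Finally, $\sqrt n\,\delta_n(t)=n(\tau-t)+O(\log\log n)$ by Taylor's formula. □

The Kiefer process of [4] is $-K_0$. Proposition 3.1, Lemma 3.1(b), (6) and the sharpness of (4) thus give the value stated in Remark 1.

**Lemma 3.2.** *For $g\in\mathcal S_2$ and $h>0$,*
$$\big|[(g_1+R_{p,\kappa}g)(1,\cdot)]_y^{y+h}\big|\le\sqrt{2h(p^2+q^2)}+\kappa pqh^2/2.\tag{8}$$
*Moreover, part* (iii) *of Theorem 1.1 holds.*

*Proof.* In the coordinates $\varphi$, and with $s=1$ suppressed, the function in (8) is $\sup_w\{\varphi_1(py+w)+\varphi_2(qy-w)-\kappa w^2/2\}$. Let $w$ be optimal at $y+h$. At $y$ try $w-qh$ and $w+ph$; each choice leaves one of the two arguments unchanged. The increment is therefore bounded above by both
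$$A_1+\kappa(q^2h^2/2-qhw)\qquad\text{and}\qquad A_2+\kappa(p^2h^2/2+phw),$$
where $A_j$ is an increment of $\varphi_j$ over an interval of length $h$. Averaging with weights $p$ and $q$ gives the bound $pA_1+qA_2+\kappa pqh^2/2$. The Cauchy–Schwarz inequality now yields the upper bound in (8). Reflection in $y$ gives the lower bound.

Take $\kappa=1$ from here on. The function with $\dot\psi=\sqrt2\,\mathbf 1_{(0,1)^2}$ lies in $\mathcal S_1$ and has $\psi(1,1)-\psi(1,0)=\sqrt2$. Since $\sqrt{p^2+q^2}\le1-pq$, (8) gives
$$\lambda(p)\ge\tfrac12\Big(\sqrt2-\sqrt{2(p^2+q^2)}-pq/2\Big)\ge0.45\,pq.\tag{9}$$

The kernel of $L_{p,w}$ at $(1,0)$ depends continuously on $(p,w)$ in $L^2$. By recentring, $\sup_{g\in\mathcal S_2}|R_{p,1}g-R_{p',1}g|_*\to0$ as $p'\to p$. So $\lambda$ is continuous.

It remains to show that $\lambda(p)<3/4$. Since $Rg\ge0$, we have $d(g_1+Rg,g_1)\le|Rg|_*/2$, which is at most $3/4$ on $\mathcal S_2$. For $g=(\psi,0)$ only one coordinate of the kernel contributes, and the bound improves to $\frac34\,2^{-2/3}$. Hence $\lambda(p)=3/4$ would require $g^\nu\in\mathcal S_2$ with $d(g_1^\nu+Rg^\nu,\mathcal S_1)\to3/4$.

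After recentring, $Rg^\nu(1,0)\to3/2$. The maximizers then satisfy $|w_\nu|\to1$, and the Cauchy–Schwarz inequality is asymptotically an equality. So along a subsequence $g^\nu\to g$ in norm, where $\dot g$ is the kernel of $L_{p,\pm1}$ at $(1,0)$. In particular $E(g_1)=1/2$.

Choose $D\in C_c^\infty(\mathbb H)$ with $0\le D\le s^{1/3}$, equal to $s^{1/3}$ where $Rg\ge s^{1/3}$ and to $0$ where $Rg\le s^{1/3}/2$. For a small fixed $\varepsilon>0$ and all large $\nu$,
$$E(g_1^\nu+\varepsilon D)\le1,\qquad 0\le Rg^\nu-\varepsilon D\le(3/2-\varepsilon)s^{1/3}.$$
Thus $d(g_1^\nu+Rg^\nu,\mathcal S_1)\le3/4-\varepsilon/2$, a contradiction. □

**Proposition 3.2.** *For every closed interval $T'\subset T$ and $h>0$, almost surely*
$$\limsup_{n\to\infty}\ \sup_{t,t'\in T',\ |t'-t|\le h\ell(n)}\frac{\sqrt n\,|\delta_n(t')-\delta_n(t)|}{r(n)}\le\max_{T'}\Big\{\sqrt{2h(p^2+q^2)}+\tfrac12\kappa pqh^2\Big\}.$$

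*Proof.* Take a sequence of triples $(n,t,t')$ realizing the upper limit. By Lemma 3.1(b), we may assume that $t$, $(t'-t)/\ell(n)$ and $G^{(n,t)}$ converge, the last to an element of $\mathcal S_2$. Since $\ell(n)G_1(n,1)=o(r(n))$, the claim follows from Proposition 3.1, (6) and (8). □

We turn to the construction of the coupling. The first step is to realize the distance (5) by corrections with compact support.

**Lemma 3.3.** *Let $g\in\mathcal H_2$, $g\ne0$, and let $b>\lambda(p)\kappa^{-1/3}E(g)^{2/3}$. There are $D,\tilde D\in C_c^\infty(\mathbb H;\mathbb R^2)$ with*
$$E(g+D)<E(g),\qquad|Rg-D_1|_*<b,$$
$$E(g+\tilde D)<E(g),\qquad|R(g+\tilde D)+\tilde D_1|_*<b.$$

*Proof.* Let $h\in\mathcal H_2$. Let $\Delta$ be an element of $\mathcal H_1$ plus a measurable function of $s$, with $|Rh-\Delta|_*<b$. We claim that there are $\Delta_j\in C_c^\infty(\mathbb H)$ with $\|\Delta_j-\Delta\|\to0$ and $\limsup_j|Rh-\Delta_j|_*<b$.

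Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$, equal to 1 near 0, and perform three operations in turn.

1. Multiply by $\chi(a^{-1}\log s)$, with $a$ large. Besides being multiplied by this factor, the mixed derivative gains a term bounded by $Ca^{-1}s^{-1}|\int_0^s\dot\Delta(u,y)\,du|$. By Hardy's inequality this term has $L^2$ norm $O(1/a)$.
2. Convolve with a smooth probability density concentrated near the origin. This changes the mixed derivative arbitrarily little in $L^2$. Since $|\Delta|_*<\infty$, the result has a bounded $s$-derivative. It vanishes outside a compact range of $s$.
3. Multiply by $\chi(y/a')$, with $a'$ large. By step 2, the additional term in the mixed derivative has $L^2$ norm $O(a'^{-1/2})$.

Apply these operations separately to $\Delta-Rh$ and to $Rh$. They increase $|\Delta-Rh|_*$ arbitrarily little. They also change $Rh$ arbitrarily little in $|\cdot|_*$, because $s^{-1/3}Rh$ is continuous and vanishes at infinity. This proves the claim.

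By (5) there is $\psi$ with $E(\psi)\le E(g)$ and $d(g_1+Rg,\psi)<b$. Let $m(s)$ be the midpoint of the range of $(g_1+Rg-\psi)(s,\cdot)$. Apply the claim to $h=g$ and $\Delta=\psi-g_1+m$. Let $D^{(j)}$ have first coordinate $\Delta_j$, and let its second coordinate be a $C_c^\infty$ function tending to $-g_2$ in norm. Then $g+D^{(j)}\to(\psi,0)$ and $\limsup_j|Rg-D_1^{(j)}|_*<b$.

Again by (5), there is $h$ with $E(h)\le E(g)$ and $d(h_1+Rh,g_1)<b$. Apply the claim to $\Delta=g_1-h_1+m$, with the corresponding midpoint $m$. Let $\tilde D^{(j)}$ have first coordinate $-\Delta_j$, and let its second coordinate be a $C_c^\infty$ function tending to $h_2-g_2$. Then $g+\tilde D^{(j)}\to h$. As $R$ is Lipschitz on bounded sets, $\limsup_j|R(g+\tilde D^{(j)})+\tilde D_1^{(j)}|_*<b$.

In both cases the limit has $E$-value at most $E(g)$. If equality holds, add to the corrections a small fixed $C_c^\infty$ function having negative inner product with the limit. Now take $j$ large. □

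Define $s_i$ by $\ell(s_i)=2^{-i}$ for $i\ge i_0$. Take $i_0$ so large that $8\le s_{i+1}/s_i\le9$ and $e^{\Lambda(s_i)}\ge2^i$. Given an integer $k$, a *tile of level $i$* is a rectangle
$$Q=[s_i,s_{i+k}]\times[j2^{-i},(j+k)2^{-i}]\subset(0,\infty)\times[0,1],\qquad j\in\mathbb Z.$$
We put $\Lambda_Q=\Lambda(s_i)$. The residues of $(i,j)$ modulo $k$ divide the tiles into $k^2$ *classes*. Tiles of one class have disjoint interiors.

Divide each side of $Q$ into $16^k$ equal parts. Let $\mathcal E_Q$ be the space of continuous $\mathbb R^2$-valued functions that vanish outside $Q$ and are bilinear on each resulting cell. With the norm $\|\cdot\|$, it is a Euclidean space whose dimension depends only on $k$. For a smooth function supported inside $Q$, the orthogonal projection $\Pi_Q$ onto $\mathcal E_Q$ is bilinear interpolation, because interpolation replaces the mixed derivative by its cell averages.

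For fixed $D\in C_c^\infty(\mathbb H;\mathbb R^2)$ and $z=(S,t)$, put $D_z(s,u)=r(S)D(s/S,(u-t)/\ell(S))$. The following holds as $k\to\infty$, uniformly in $t\in T$ and $S\ge s_{i_0+2k}$.

(T) *All but $O(k)$ classes contain a tile $Q$ with the support of $D_z$ in its interior. For such tiles,*
$$\|\Pi_QD_z-D_z\|=o(\Lambda(S)^{1/2}),\qquad\sup|\Pi_QD_z-D_z|=o(r(S)),$$
*and the support of $\Pi_QD_z$ lies, in the magnified coordinates, in a fixed compact subset of $\mathbb H$.*

Indeed, the support of $D_z$ meets $O(1)$ of the lines $s=s_i$. For each level $i$ of a tile that meets it, it meets $O(1)$ of the lines $u=j2^{-i}$. This gives the count of classes. In the magnified coordinates the cells of $Q$ have sides $O((9/16)^k)$ and $O(k8^{-k})$, which gives the other assertions.

For a finite family $\mathcal C$ of tiles and $x=(x_Q)\in\mathcal E_{\mathcal C}:=\bigoplus_{Q\in\mathcal C}\mathcal E_Q$, set
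$$|x|^2=\sum_Q\|x_Q\|^2,\qquad g_x=k^{-1}\sum_Qx_Q .$$
Summands of one class are orthogonal, so $\|g_x\|\le|x|$. More generally, any part of $g_x$ involving only $m$ classes has norm at most $\sqrt m\,|x|/k$. Define
$$\operatorname{err}(x,x')=\sup_{s\ge s_{i_0},\,t\in T}\frac{|\mathcal Rg_x(s,t)+(g_x-g_{x'})_1(s,t)|}{r(s)}.$$
Fix $0<\varepsilon<1$, and put $c=\max_T\lambda(p)\kappa^{-1/3}=9^{1/3}c_F$ and $c_\varepsilon=(1+\varepsilon)^{2/3}c+2\varepsilon$.

**Lemma 3.4.** *For every sufficiently large $k$, the following holds for all sufficiently large $i$. If all tiles of $\mathcal C$ have level at least $i$, and $x\in\mathcal E_{\mathcal C}$ satisfies $|x|^2\le2(1+\varepsilon)\Lambda(s_i)$, then there are $x',x''\in\mathcal E_{\mathcal C}$ with*
$$|x'|\le|x|,\qquad|x''|\le|x|,\qquad\operatorname{err}(x,x')\le c_\varepsilon,\qquad\operatorname{err}(x'',x)\le c_\varepsilon .$$

*Proof.* Otherwise there is a sequence of counterexamples $(k_\nu,i_\nu,\mathcal C_\nu,x_\nu)$ with $k_\nu\to\infty$ and $i_\nu\ge i_0+2k_\nu$. Write $g_\nu=g_{x_\nu}$, and suppress $\nu$ where convenient. We consider points $(s,t)$ with $s\ge s_{i_\nu}$ and $t\in T$. Call two sequences of such points *separated* if
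$$|\log(s_\nu/s_\nu')|+|t_\nu-t_\nu'|/\ell(s_\nu)\to\infty .$$
For separated sequences, any fixed compact sets in the two magnified coordinate systems are eventually disjoint.

Passing to subsequences, select successively pairwise separated sequences $z_\nu^j=(s_\nu^j,t_\nu^j)$ with $\mathcal Rg_\nu(z_\nu^j)\ge\varepsilon r(s_\nu^j)$. We may assume that $t_\nu^j\to t^j$ and that $g_\nu^{z_\nu^j}\to g^j$ weakly in $\mathcal H_2$, hence locally uniformly. By (6) and (4), $E(g^j)$ is bounded below by a positive constant depending only on $\varepsilon$, $F$ and $T$. Separation and weak lower semicontinuity give $\sum_jE(g^j)\le1+\varepsilon$. The selection therefore stops after $J\ge0$ steps, in the sense that no subsequence admits a further such sequence.

For $j\le J$ take $D^j$ from Lemma 3.3, applied to $g^j$, $p(t^j)$, $\kappa(t^j)$ and $b=c_\varepsilon-\varepsilon$. Write $D_\nu^j=(D^j)_{z_\nu^j}$. These functions eventually have disjoint supports. Let $\mathcal C^j$ consist of the tiles of $\mathcal C_\nu$ that have the support of $D_\nu^j$ in their interior. Let $m_j$ be their number, and put $h_\nu^j=k^{-1}\sum_{Q\in\mathcal C^j}x_Q$.

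By (T), the other tiles meeting this support belong to $O(k)$ classes. Their contribution to $g_\nu$ has norm $O(k^{-1/2}|x|)$. Consequently
$$\frac{\langle h_\nu^j,D_\nu^j\rangle+E(D_\nu^j)}{\Lambda(s_\nu^j)}\to E(g^j+D^j)-E(g^j)<0.\tag{10}$$
In particular, $m_j>0$ eventually. Define
$$x_Q'=x_Q+\sum_{j:\,Q\in\mathcal C^j}\frac{k}{m_j}\,\Pi_QD_\nu^j .$$
We have $\Pi_Qx_Q=x_Q$, and projections do not increase norms. Since the supports of the $D_\nu^j$ are disjoint, (10) gives, for large $\nu$,
$$\tfrac12|x'|^2-\tfrac12|x|^2\le\sum_{j\le J}\frac{k^2}{m_j}\big\{\langle h_\nu^j,D_\nu^j\rangle+E(D_\nu^j)\big\}\le0 .$$
Moreover,
$$g_{x'}-g_x=\sum_{j\le J}m_j^{-1}\sum_{Q\in\mathcal C^j}\Pi_QD_\nu^j.$$
By (T), the $j$th term equals $D_\nu^j+o(r(s_\nu^j))$. It is supported in a fixed compact set in the coordinates magnified at $z_\nu^j$.

Suppose that, along a subsequence, the ratio defining $\operatorname{err}(x,x')$ exceeds $c_\varepsilon$ at a point $z_\nu$. After passing to a further subsequence there are two cases.

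- The sequence $z_\nu$ is separated from every $z_\nu^j$. Then the corrections vanish near $z_\nu$, and $z_\nu$ could be added to the selection. This is impossible.
- The sequence $z_\nu$ converges in the coordinates magnified at some $z_\nu^j$. By (6), the ratio then has a limit that is at most $|Rg^j-D_1^j|_*<c_\varepsilon$. This is also impossible.

Hence $\operatorname{err}(x,x')\le c_\varepsilon$ eventually.

Construct $x''$ in the same way from the $\tilde D^j$. Then $|x''|\le|x|$, and the magnification of $g_{x''}$ at $z_\nu^j$ tends to $g^j+\tilde D^j$. The first case is unchanged. In the second, the limit is at most $|R(g^j+\tilde D^j)+\tilde D_1^j|_*<c_\varepsilon$. So $x_\nu$ is not a counterexample for large $\nu$. □

For a tile of level $i$ we have $\sup|x_Q|\le\operatorname{area}(Q)^{1/2}\|x_Q\|$ and $\operatorname{area}(Q)\le k9^ks_i\ell(s_i)$. At most $k^2$ tiles contribute at any point. Hence there is $\gamma=\gamma(k,\varepsilon)\in(0,1)$ such that, for finite or infinite families,
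$$\|x_Q\|\le\gamma\Lambda_Q^{1/2}\ \text{ for all }Q\quad\Longrightarrow\quad|g_x(s,t)|\le\varepsilon r(s)/5\ \text{ for all }s\ge s_{i_0}\text{ and all }t.\tag{11}$$
Note also that $|\mathcal Rg(s,t)-\mathcal R\tilde g(s,t)|\le3\sup_u|g(s,u)-\tilde g(s,u)|$. Put $\theta=\min(\gamma^2,\varepsilon)/8$.

**Lemma 3.5.** *Fix $k$ as in Lemma 3.4, an integer $M$ and a number $\sigma>0$. The following holds for all large $i$. Let $\mathcal C$ consist of at most $M$ tiles, all of level at least $i$. Let $\mu$ be a probability measure on $\mathcal E_{\mathcal C}$ whose density with respect to the standard Gaussian measure lies between $\sigma$ and $e^{\theta|x|^2/2}$. Then there are random vectors $Y,Y'$, both with law $\mu$, such that*
$$P(\operatorname{err}(Y,Y')>c_\varepsilon+\varepsilon)\le2^{-i(1+\varepsilon/2)}.$$

*Proof.* Write $\Lambda=\Lambda(s_i)$, and let $\Gamma$ be the closed set $\{\operatorname{err}\le c_\varepsilon+\varepsilon\}$. By (11), moving both arguments by at most $\gamma\sqrt\Lambda$ changes $\operatorname{err}$ by at most $\varepsilon$.

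Let $A,B$ be nonempty closed sets such that $A\times B$ misses $\Gamma$. Since $\operatorname{err}(0,0)=0$, one of them has distance $a\sqrt\Lambda$ from the origin with $a>\gamma$. Suppose it is $A$; for $B$, use $x''$ in place of $x'$ below. The dimension is bounded, so uniformly in $0\le u\le2$,
$$\mu(|x|\ge u\sqrt\Lambda)\le\exp\{-(1-\theta)u^2\Lambda/2+o(\Lambda)\}.\tag{12}$$
If $a^2>2(1+\varepsilon)$, this gives $\mu(A)\le e^{-(1+\varepsilon/2)\Lambda}\le2^{-i(1+\varepsilon/2)}$.

Otherwise choose $x\in A$ with $|x|=a\sqrt\Lambda$, and take $x'$ from Lemma 3.4. The ball of radius $\gamma\sqrt\Lambda$ about $x'$ misses $B$. It contains a unit ball whose centre has norm at most $(a-\gamma/2)\sqrt\Lambda$. Therefore
$$1-\mu(B)\ge\exp\{-(a-\gamma/2)^2\Lambda/2-o(\Lambda)\}.$$
As $\gamma<a\le2$, we have $(1-\theta)a^2-(a-\gamma/2)^2\ge\gamma^2/4$. So (12) gives $\mu(A)\le1-\mu(B)$ for large $i$.

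In both cases $\mu(A)+\mu(B)\le1+2^{-i(1+\varepsilon/2)}$, and (C) applies. □

*Proof of Theorem 1.1.* Part (iii) is contained in Lemma 3.2.

*Part* (ii). Write $K(n,t)=tY(n,1)-Y(n,t)$ with a Wiener sheet $Y$, and put
$$c'=\limsup_{n\to\infty}\sup_{t\in T}|\sqrt n\,\delta_n(t)-K(n,t)|/r(n).$$
Work on the almost sure event where Proposition 3.1 holds, Lemma 3.1(b) holds for both $G$ and $Y$, and $\ell(n)(|G_1(n,1)|+|Y(n,1)|)=o(r(n))$.

Let $t$ be an interior point of $T$. Suppose that $z_\nu=(S_\nu,t_\nu)$ satisfies $S_\nu\to\infty$, $t_\nu\to t$, $G^{z_\nu}\to g\in\mathcal S_2$ and $Y^{z_\nu}\to\psi\in\mathcal S_1$. Apply Proposition 3.1 with $n=\lfloor sS_\nu\rfloor$ at the two points $t_\nu+\ell(S_\nu)y$ and $t_\nu+\ell(S_\nu)y'$. Subtracting and using (6), we obtain
$$d(g_1+R_{p(t),\kappa(t)}g,\ \psi)\le c'.$$
By Lemma 3.1(b), either one of $g$ and $\psi$ can be prescribed, and the other then exists along a subsequence. So (5) gives $c'\ge\lambda(p(t))\kappa(t)^{-1/3}$. By continuity $c'\ge c$, which is (ii).

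*Part* (i). We decompose $G$ along the tiles, mark the tiles that carry large values, and resample the marked tiles without changing their law.

*Step 1: decomposition.* Write $G=k^{-1}\sum_aG^a$ with independent $\mathbb R^2$-valued Wiener sheets $G^a$, one for each class $a$. For $Q$ in class $a$, put $Y_Q=\sum_e(\int\dot e\cdot dG^a)\,e$, where $e$ runs through an orthonormal basis of $\mathcal E_Q$. The $Y_Q$ are independent standard Gaussian vectors, and
$$G=G^0+k^{-1}\sum_QY_Q,$$
where the sum is locally finite and $G^0$ is independent of $(Y_Q)$.

Consider the increment of one coordinate of $G^0$ over a rectangle, and let $\xi$ be the indicator of the rectangle in that coordinate. Identifying functions with their mixed derivatives, the variance of the increment is
$$k^{-2}\sum_a\operatorname{dist}_{L^2}\Big(\xi,\bigoplus_{Q\in a}\mathcal E_Q\Big)^2 .\tag{13}$$
This is at most the area of the rectangle.

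Put $A=\rho/\min_T\min(p,q)$, and consider the rectangles $[0,s]\times[t,t']$ with $t\in T$ and $|t'-t|\le A\ell(s)$. In the coordinates magnified at $(s,t)$, their indicators form a fixed compact subset of $L^2$. It can be approximated to any accuracy by finitely many $\dot D$ with $D\in C_c^\infty$. By (T), the quantity (13) is therefore an arbitrarily small multiple of $s\ell(s)$ if first $k$ and then $s$ is large. By Lemma 3.1(a), we can fix $k$ so large that Lemma 3.4 applies and, almost surely for all large $s$,
$$\sup_{t\in T,\ |w|\le\rho\ell(s)}|L_{p(t),w}G^0(s,t)|\le\varepsilon r(s).\tag{14}$$

*Step 2: marking.* Using independent randomization, declare $Q$ *active* with conditional probability
$$\min\big\{1,\ \exp\big(\theta(\|Y_Q\|^2-\gamma^2\Lambda_Q)/2\big)\big\}.$$
An inactive tile satisfies $\|Y_Q\|\le\gamma\Lambda_Q^{1/2}$. Put $\sigma_0=(1-\theta)^{(\dim\mathcal E_Q)/2}$. The marks are independent, and a tile of level $i$ is active with probability at most $\sigma_0^{-1}2^{-i\theta\gamma^2/2}$.

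Given all marks, the $Y_Q$ are still independent. For an active tile, the conditional density with respect to the standard Gaussian measure is proportional to $\min(e^{\theta\|x\|^2/2},e^{\theta\gamma^2\Lambda_Q/2})$. The normalizing constant lies in $[1,\sigma_0^{-1}]$, so the density lies between $\sigma_0$ and $e^{\theta\|x\|^2/2}$.

Call two tiles *neighbours* if both meet some segment $\{s\}\times[t-A\ell(s),t+A\ell(s)]$. Each tile has a bounded number of neighbours, and there are at most $2^i$ tiles of level $i$. A *cluster* is a connected component of the set of active tiles.

Choose $M$ with $M\theta\gamma^2\ge4$. A tile lies in a bounded number of connected sets of $M$ tiles, and the levels within such a set differ by a bounded amount. The probability that some tile of level $i$ lies in a cluster of at least $M$ tiles is therefore $O(2^i2^{-2i})$. So almost surely all active tiles of large level lie in clusters of fewer than $M$ tiles.

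*Step 3: resampling.* Condition on the marks. Consider each cluster $\mathcal C$ that has fewer than $M$ tiles and whose lowest level is large enough for Lemma 3.5, with $\sigma=\sigma_0^M$. Generate $Y'_{\mathcal C}$ from $Y_{\mathcal C}=(Y_Q)_{Q\in\mathcal C}$ according to the coupling of that lemma, with fresh independent randomization for each cluster. There are only countably many possible such clusters, so the construction is measurable. For all other tiles put $Y'_Q=Y_Q$.

Given the marks, $(Y'_Q)$ has the same law as $(Y_Q)$. It is also independent of $G^0$. Hence
$$G'=G^0+k^{-1}\sum_QY_Q'$$
is a Wiener sheet, and $G'(s,1)=G(s,1)$. It follows that
$$K(n,t)=tG_1'(n,1)-G_1'(n,t)=-K_0(n,t)+(G-G')_1(n,t)$$
is a Kiefer process. By Proposition 3.1, uniformly on $T$,
$$|\sqrt n\,\delta_n(t)-K(n,t)|=|\mathcal RG(n,t)+(G-G')_1(n,t)|+o(r(n))\quad\text{a.s.}\tag{15}$$

*Step 4: the error.* There are $O(2^i)$ connected sets of fewer than $M$ tiles with lowest level $i$. By Lemma 3.5 and the Borel–Cantelli lemma, almost surely all but finitely many resampled clusters satisfy $\operatorname{err}(Y_{\mathcal C},Y_{\mathcal C}')\le c_\varepsilon+\varepsilon$.

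Let $n$ be large and $t\in T$. The value $\mathcal RG(n,t)$ depends only on the restriction of $G$ to $\{n\}\times[t-A\ell(n),t+A\ell(n)]$. The active tiles meeting this segment are neighbours, so they lie in one resampled cluster $\mathcal C$. If there are none, take $\mathcal C$ empty. On the segment,
$$G=G^0+k^{-1}\sum_{Q\text{ inactive}}Y_Q+g_{Y_{\mathcal C}},\qquad G-G'=g_{Y_{\mathcal C}}-g_{Y'_{\mathcal C}}.$$
By (14) and (11), $|\mathcal RG(n,t)-\mathcal Rg_{Y_{\mathcal C}}(n,t)|\le2\varepsilon r(n)$. Now (15) yields
$$\limsup_{n\to\infty}\ \sup_{t\in T}\frac{|\sqrt n\,\delta_n(t)-K(n,t)|}{r(n)}\le(1+\varepsilon)^{2/3}c+5\varepsilon\quad\text{a.s.}$$
Since $r(n)/\sqrt n=9^{-1/3}b_n$, $c=9^{1/3}c_F$ and $\varepsilon$ is arbitrary, (i) follows. □
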